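# Near-optimal guarantees for regression with an unknown stationary kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with a known stationary kernel needs a number of queries nearly linear in the statistical dimension $s$ of the kernel. When the kernel must be tuned, existing guarantees pay for the size of the candidate family and search it exhaustively. We show that neither cost is necessary. On a cube of fixed dimension, one algorithm makes $\tilde O(s/\varepsilon)$ nonadaptive queries to an arbitrary square-integrable function and runs in $\tilde O(s/\varepsilon)$ time. Its error is at most $1+\varepsilon$ times the ridge objective of every stationary kernel of statistical dimension at most $s$. The bandwidth and the regularization enter only through logarithms. The algorithm never identifies a kernel. It learns a time-invariant filter, with error controlled in $\ell^\infty$ over frequencies. The same algorithm attains the Kolmogorov width of every translation-invariant class, up to a constant and polylogarithmic oversampling.

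## 1 Introduction

Fitting a function with a stationary kernel is a basic task in time series analysis, spatial statistics and Gaussian process regression. For a fixed kernel, its cost is governed by the statistical dimension $s$. With suitably placed queries, $\tilde O(s)$ evaluations suffice, even under adversarial noise [AKM+19].

The kernel, however, is rarely known. A common remedy is to fit a flexible family, such as spectral mixtures [WA13], by local search on a nonconvex objective. Meyer and Musco [MM20] formulated this tuning problem for active regression and bounded its query complexity. Their bound grows with the logarithm of the size of a net over the family, and their estimator enumerates the net. For a mixture with $n$ components the net has size exponential in $n$.

We remove the dependence on the family, and compete with all stationary kernels at once in nearly linear time. In learning improperly, we follow Lee and Zhang [LZ19], who compete with the Kalman filter of an unknown dynamical system without identifying the system. They write the optimal linear estimator as a time-invariant filter and learn that filter directly, with a guarantee at every frequency. Here the unknown kernel plays the part of the system, and the ridge estimator that of the Kalman filter.

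### 1.1 Background

The question we study is: *can one match the best stationary kernel at nearly the cost of using a known one?*

Let $\Omega=[0,1]^d$ and $e(x)=\exp(2\pi ix)$. By Bochner's theorem, a continuous normalized stationary kernel has the form $\int e(\xi\cdot(t-t'))\,d\mu(\xi)$ for a probability measure $\mu$ on $\mathbb R^d$. Define $G_\mu:L^2(\mu)\to L^2(\Omega)$ by
$$(G_\mu v)(t)=\int v(\xi)e(\xi\cdot t)\,d\mu(\xi).$$
For $\lambda>0$, the ridge objective of $y\in L^2(\Omega)$ and the statistical dimension are
$$R_\mu(y)=\min_v\ \|y-G_\mu v\|^2+\lambda\|v\|^2,\qquad s_\mu=\operatorname{Tr}\big[G_\mu G_\mu^*(G_\mu G_\mu^*+\lambda I)^{-1}\big].\tag{1}$$
The measures with $s_\mu\le s$ form an infinite-dimensional family. They can combine atoms, bands, singular parts and heavy tails.

### 1.2 Our results

We answer the question affirmatively in every fixed dimension. With $\tilde O(s/\varepsilon)$ queries and arithmetic operations, we find $\tilde y$ such that $\|y-\tilde y\|^2\le(1+\varepsilon)R_\mu(y)$ for all $\mu$ with $s_\mu\le s$ and a given bandwidth (Corollary 3.2). The guarantee extends to noisy queries, where $\Omega(s/\varepsilon)$ queries are necessary even if $\mu$ is known (Appendix B).

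The main theorem does not need a kernel. It applies whenever the translates of a function lie near one low-dimensional model, and so covers every translation-invariant class with small widths (Corollary 3.3). We also give an estimator for i.i.d. uniform inputs that does not need to know $s$ (Theorem 3.4).

### 1.3 Related work

**Known and tuned kernels.** Active regression over a known subspace is treated in [CM17, CP19]. For $d=1$, Avron et al. [AKM+19] give a sampling distribution that works for every $\mu$, but their reconstruction takes $\mu$ as input. The closest formulation to ours is that of [MM20].

**Fourier-sparse signals.** For sums of $k$ sinusoids with unknown frequencies on an interval, polynomial-time interpolation was obtained in [CKPS16] and improved in [SSWZ23, Zha26]. The best published bounds that we know are $\tilde O(k^2)$ queries and $\tilde O(k^5)$ time. See [CCSW26], which also treats multiband signals, and the account in [Zha26].

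A function in the range of $G_\mu$ can be approximated by $\tilde O(s_\mu)$ sinusoids [Bac17]. Combining these results gives a constant-factor solution of our problem for $d=1$, with $\tilde O(s^2)$ queries and $\tilde O(s^5)$ time. We take this as the previous state of the art.

**Filters and averaging.** Competing with an unknown filter on a fully observed grid was studied in [JN09, HJNO15]. Averaging over translations is a classical way to bound widths of periodic classes [Ism68]. Ostrovskii [Ost24] averages the projector onto a shift-invariant space of sequences, obtaining a filter whose transfer function lies in $[0,1]$ and has small integral. Our averaging step is of this kind. The additional ingredient is Lemma 5.1, which makes it apply to approximate, nonperiodic models with leading constant one.

Our windows follow [CM91]. Lemma 5.3 adapts sparse Fourier algorithms [GMS05, HIKP12] to the torus, and Lemma 5.4 is an argument from [PW11]. We include their proofs.

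## 2 Problem setting and preliminaries

We state the problem in Section 2.1 and generalize it in Section 2.2. Section 2.3 expresses the error through windowed Fourier coefficients. Throughout, $d$ is fixed and $C,C_0,C_1,\dots$ depend only on $d$. Running times count exact arithmetic operations, including evaluations of elementary functions.

### 2.1 Problem statement

Fix a measurable $y\in L^2(\Omega)$, possibly complex-valued. A query at $t$ returns $y(t)+\eta$, where $\eta$ is fresh independent noise with mean zero and $\mathbb E|\eta|^2\le\sigma^2$. The value $\sigma\ge0$ is unknown.

**Problem 2.1.** Given $s,F\ge1$ and $\lambda,\varepsilon,\delta\in(0,1]$, let $\mathcal M$ be the set of all probability measures $\mu$ with
$$s_\mu\le s,\qquad \mu\{\|\xi\|>F\}\le\varepsilon^2\lambda/300.$$
Find $\tilde y$ such that, with probability at least $1-\delta$,
$$\|y-\tilde y\|^2\le(1+\varepsilon)\inf_{\mu\in\mathcal M}R_\mu(y)+\varepsilon\sigma^2.\tag{2}$$

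Our costs are polylogarithmic in $F$, so polynomial spectral tails, such as those of Matérn kernels, are allowed. In [AKM+19, MM20] one has $\sigma=0$ and $y=G_\mu v+g$, with $g$ adversarial. Then (2) gives their form of guarantee, $\|G_\mu v-\tilde y\|^2\le6(\|g\|^2+\lambda\|v\|^2)$.

### 2.2 Connection to translation-invariant models

For a Hilbert–Schmidt operator $G$, put $s(G)=\operatorname{Tr}[GG^*(I+GG^*)^{-1}]$. Thus $s_\mu=s(\lambda^{-1/2}G_\mu)$.

**Definition 2.2.** Let $G$ be a Hilbert–Schmidt operator into $L^2(\Omega)$. A continuous $f:\mathbb R^d\to\mathbb C$ is *$(\alpha,\beta)$-covered* by $G$ if, for every $a\in[-1,1]^d$,
$$f(\cdot+a)=Gv_a+r_a\ \text{ on }\Omega,\qquad \|v_a\|\le\alpha,\quad\|r_a\|\le\beta,$$
with $v_a$ and $r_a$ measurable in $a$.

For example, translating $G_\mu v$ multiplies $v$ by $e(\xi\cdot a)$, which preserves its norm. So $G_\mu v$ is $(\sqrt\lambda\|v\|,0)$-covered by $\lambda^{-1/2}G_\mu$.

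We write $\|f\|_{\rm Lip}$ for $\sup_\Omega|f|$ plus the Lipschitz constant of $f$ on $\Omega$.

**Lemma 2.3.**

1. $\min_v\|h-Gv\|^2+\|v\|^2=\langle h,(I+GG^*)^{-1}h\rangle$.
2. If $\|U\|\le\kappa$ and $\kappa\ge1$, then $s(UG)\le\kappa^2s(G)$.
3. If $G(v_1,\dots,v_n)=\sum_kG_kv_k$, then $s(G)\le\sum_ks(G_k)$.

*Proof.* Part 1 follows from the singular value decomposition. For part 2, each singular value grows by a factor of at most $\kappa$, and $\frac{\kappa^2x}{1+\kappa^2x}\le\frac{\kappa^2x}{1+x}$. For part 3, $s(G)=\sum_k\operatorname{Tr}[G_k^*(I+GG^*)^{-1}G_k]$ and $GG^*\succeq G_kG_k^*$. ∎

### 2.3 Preliminaries on windows

Let $L=\lceil C_0\ln(2/(\varepsilon\delta))\rceil$, with $C_0$ sufficiently large. Let $\theta$ be the distribution function of the mean of $L+1$ independent uniform variables on $[0,1]$. Put $t_l=\frac12(5/4)^l$ for integers $l\le0$, and $t_l=1-t_{-l}$ for $l>0$. Define
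$$w_l(t)=\begin{cases}\sin\!\big(\frac\pi2\theta\big(\frac{t-t_{l-1}}{t_l-t_{l-1}}\big)\big),&t_{l-1}\le t\le t_l,\\[2pt] \cos\!\big(\frac\pi2\theta\big(\frac{t-t_l}{t_{l+1}-t_l}\big)\big),&t_l\le t\le t_{l+1},\\[2pt] 0,&\text{otherwise.}\end{cases}$$

For $j\in\{-4L,\dots,4L\}^d$, let $w_j$ be the tensor product of $w_{j_1},\dots,w_{j_d}$. There are $J=(8L+1)^d$ such windows. The support of $w_j$ is a box $B_j=\chi_j([0,1]^d)$, where $\chi_j(u)=\chi_j(0)+D_ju$ and $D_j$ is positive diagonal. Put $B_j^*=\chi_j([-1,2]^d)$ and $W_j=w_j\circ\chi_j$.

**Lemma 2.4.**

1. $\sum_jw_j^2\le1$ on $\Omega$, with equality outside a set of measure at most $d2^{-L}$.
2. The sides of $B_j$ have length at most $1/5$, and $B_j^*\subset\Omega$. Each point lies in at most $C$ of the $B_j^*$.
3. $W_j$ is $CL$-Lipschitz. There is a trigonometric polynomial $\widetilde W_j(u)=\sum_k\omega_ke(k\cdot u/3)$ with at most $CL^{2d}$ terms, such that $\sum_k|\omega_k|^2\le1$ and $|W_j-\widetilde W_j|\le C2^{-L}$ on $[-1,2]^d$.

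*Proof.* It suffices to treat $d=1$ and take products. The squares sum to one on $[t_{-4L},t_{4L}]$, whose complement has length $(4/5)^{4L}\le2^{-L}$. They sum to at most one elsewhere.

We have $B_0=[0.4,0.6]$. For $l<0$, $B_l=t_{l-1}[1,\frac{25}{16}]$ and $B_l^*=t_{l-1}[\frac7{16},\frac{17}8]$. The $t_l$ form a geometric sequence, and the case $l>0$ is symmetric. This gives part 2.

The density $\theta'$ is a convolution of $L+1$ boxes. Hence $\theta$ has $L$ continuous derivatives, with $|\theta^{(k)}|\le(2L+2)^k$ for $k\le L$. Each of the two pieces of a window occupies at least $4/9$ of its support, which gives the Lipschitz bound.

Faà di Bruno's formula has at most $L^L$ terms, indexed by set partitions, so $|W_l^{(L)}|\le(CL^2)^L$. Integrating by parts, the Fourier coefficients of $W_l$ on $[-1,2]$ satisfy $|\omega_k|\le(C'L^2/|k|)^L$. Truncation at $|k|\le\lceil8C'L^2\rceil$ costs at most $CL8^{-L}$ uniformly. Parseval's identity gives $\sum|\omega_k|^2\le1$. ∎

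Regard $T_jy(u)=|B_j|^{1/2}(w_jy)(\chi_j(u))$ as a function on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Its norm is $\|w_jy\|$. Write $e_q(u)=e(q\cdot u)$. The Fourier coefficients of $T_jy$ are
$$c_{j,q}(y)=\int_\Omega y\,\overline{\psi_{j,q}},\qquad \psi_{j,q}=|B_j|^{-1/2}\,w_j\cdot(e_q\circ\chi_j^{-1}).$$
Let $\mathcal I=\{(j,q):\|q\|_\infty\le2^L\}$ and $c(y)=(c_i(y))_{i\in\mathcal I}$. By Lemma 2.4, $c$ is a contraction, so $N(y)=(\|y\|^2-\|c(y)\|^2)^{1/2}$ is a seminorm. For $z\in\mathbb C^{\mathcal I}$ define
$$E(z)=N(y)^2+\|c(y)-z\|^2.$$
Let $E_K$ be the minimum of $E(z)$ over vectors with at most $K$ nonzero entries.

**Lemma 2.5.** For every $z$,
$$\Big\|y-\sum_iz_i\psi_i\Big\|^2\le E(z),\qquad\sum_j\Big\|T_jy-\sum_qz_{j,q}e_q\Big\|^2\le E(z).$$
Moreover, $N(f)\le\frac\delta2\|f\|_{\rm Lip}$ for every $f$.

*Proof.* We have $E(z)=\|y\|^2-2\operatorname{Re}\langle c(y),z\rangle+\|z\|^2$. Expand the two left sides, and use $\|\sum z_i\psi_i\|=\|c^*z\|\le\|z\|$ and $\sum_j\|w_jy\|^2\le\|y\|^2$.

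For the last claim,
$$N(f)^2=\int_\Omega\Big(1-\sum_jw_j^2\Big)|f|^2+\sum_j\sum_{\|q\|_\infty>2^L}|c_{j,q}(f)|^2.$$
Each $T_jf$ is $CL\|f\|_{\rm Lip}$-Lipschitz on the torus. Parseval's identity for its gradient gives $N(f)^2\le(d2^{-L}+CJL^24^{-L})\|f\|_{\rm Lip}^2$, which suffices for large $C_0$. ∎

## 3 Algorithm and main theorem

The direct way to solve Problem 2.1 is to minimize a sampled ridge objective over $\mu$, but the constraint $s_\mu\le s$ is not convex. On a torus this search could be avoided. The ridge estimator would be a convolution, with a transfer function taking values in $[0,1]$ and summing to $s_\mu$. Keeping the $\lceil s_\mu\rceil$ largest Fourier coefficients would then do at least as well as the ridge objective.

On a cube, the ridge estimator is not time-invariant. In [LZ19], a burn-in period brings the system to its steady state. We have no such period, because the error is measured up to the boundary. We instead cut $y$ into windowed pieces, and show that on each piece a time-invariant filter competes with the ridge estimator.

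Algorithm 1 learns such filters by choosing which frequencies to pass. Since it does not know in advance which frequencies matter, it estimates all of them to the same accuracy. It then repeats on the residual, so that this accuracy scales with the error still to be removed.

> **Algorithm 1** (Regression with an unknown kernel)
>
> 1. INPUT: $s\ge1$ and $\varepsilon,\delta\in(0,1]$.
> 2. Set $K=\lceil C_1L^{4d}s\rceil$, $m=\lceil C_2K/\varepsilon\rceil$ and $z=0$.
> 3. Repeat $L$ times:
>    - For each window $j$, apply the procedure of Lemma 5.3, with parameter $m$, to $h_j=T_jy-\sum_qz_{j,q}e_q$. Collect the estimated coefficients in a sparse vector $\Delta\in\mathbb C^{\mathcal I}$.
>    - Replace $z$ by $z+\Delta$, and keep only its $2K$ entries of largest modulus.
> 4. Return $\tilde y=\sum_iz_i\psi_i$.

For an $(\alpha,\beta)$-covered function $f$, define the benchmark
$$\mathcal B=\big(\|y-f\|+C\beta+\delta\|f\|_{\rm Lip}\big)^2+\alpha^2.\tag{3}$$

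**Theorem 3.1** (Competing with a translation-invariant model). *Algorithm 1 makes $O(L^{5d+4}s/\varepsilon)$ nonadaptive queries and runs in time $(s/\varepsilon)\operatorname{poly}(L,\ln(2s))$. With probability at least $1-\delta$,*
$$\|y-\tilde y\|^2\le(1+\varepsilon)\mathcal B+\varepsilon\sigma^2$$
*holds simultaneously for all $G$ with $s(G)\le s$, all $\alpha,\beta\ge0$, and all $f$ that are $(\alpha,\beta)$-covered by $G$.*

**Corollary 3.2** (Improperly tuning a stationary kernel). *Problem 2.1 can be solved with*
$$O\Big(\frac s\varepsilon\ln^{5d+4}\frac{2F}{\lambda\varepsilon\delta}\Big)$$
*nonadaptive queries, in time $(s/\varepsilon)\operatorname{polylog}(2sF/(\lambda\varepsilon\delta))$.*

*Proof.* Run Algorithm 1 with $\varepsilon'=\varepsilon/17$ and $\delta'=\min\{\delta,\varepsilon'\sqrt\lambda/(1+2\pi F)\}$. Fix $\mu\in\mathcal M$, let $v$ attain $R_\mu(y)$, and put $f=G_\mu(v\mathbb 1_{\|\xi\|\le F})$. This function is $(\sqrt\lambda\|v\|,0)$-covered by $\lambda^{-1/2}G_\mu$. Cauchy–Schwarz gives
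$$\|f-G_\mu v\|\le\varepsilon'\sqrt\lambda\|v\|,\qquad\|f\|_{\rm Lip}\le(1+2\pi F)\|v\|.$$
Therefore
$$\mathcal B\le\big(\|y-G_\mu v\|+2\varepsilon'\sqrt\lambda\|v\|\big)^2+\lambda\|v\|^2\le(1+2\varepsilon')^2R_\mu(y).\tag{4}$$
Finally, $(1+\varepsilon')(1+2\varepsilon')^2\le1+\varepsilon$. ∎

By Lemma 2.3, a mixture of $n$ spectral measures, each of statistical dimension at most $s_0$, has $s_\mu\le ns_0$. So both queries and time are nearly linear in the number of components of a spectral mixture.

For a class $\mathcal F$ of functions and an integer $s$, the Kolmogorov width is $d_s(\mathcal F)=\inf_V\sup_{f\in\mathcal F}\operatorname{dist}(f,V)$, where $V$ ranges over subspaces of $L^2(\Omega)$ of dimension at most $s$.

**Corollary 3.3** (Attaining the width of an unknown class). *For integer $s$, on the event of Theorem 3.1, every translation-invariant class $\mathcal F$ of continuous functions on $\mathbb R^d$ and every $f\in\mathcal F$ satisfy*
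$$\|y-\tilde y\|^2\le(1+\varepsilon)\big(\|y-f\|+Cd_s(\mathcal F)+\delta\|f\|_{\rm Lip}\big)^2+\varepsilon\sigma^2.$$

*Proof.* Let $G$ be $\kappa$ times the orthogonal projector onto $V$, so that $s(G)\le s$. It covers $f$ with $\beta=\sup_{g\in\mathcal F}\operatorname{dist}(g,V)$ and $\alpha=\kappa^{-1}\max_{a\in[-1,1]^d}\|f(\cdot+a)\|$. Let $\kappa\to\infty$ and take the infimum over $V$. ∎

No convexity or Hilbert structure is required of $\mathcal F$. Examples include anisotropic smoothness classes with unknown axes, smooth functions of an unknown projection, and bounded solutions of an unknown differential equation with constant coefficients.

The last result needs no control over the inputs, at the price of bounded labels and a longer running time.

**Theorem 3.4** (Random design). *Suppose we observe $n$ independent copies of $(X,Y)$, with $X$ uniform on $\Omega$, $|Y|\le1$ and $y(t)=\mathbb E[Y\mid X=t]$. Define $L$ with $\varepsilon=1$. There is an estimator that uses only the data and $\delta$, runs in time $O(n(2/\delta)^C)$, and with probability at least $1-\delta$ satisfies*
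$$\|y-\tilde y\|^2\le\mathcal B+CL^{4d+1}\,\frac{s(G)+1}n$$
*simultaneously for all $G$ and all $f$ that are $(\alpha,\beta)$-covered by $G$.*

Applying (4) with $\varepsilon'=1/n$, and using $R_\mu(y)\le1$, gives error $R_\mu(y)+\tilde O((s_\mu+1)/n)$ for every $\mu$ with $\mu\{\|\xi\|>F\}\le\lambda/n^2$. The time is polynomial in $nF/(\lambda\delta)$.

## 4 Proof sketch

The proof of Theorem 3.1 has four steps. The first two are deterministic and bound $E_K$. The last two show that the algorithm nearly attains $E_K$.

**Step 1 (Windowing):** A circular shift of a windowed function moves both the function and the window. Translates of the function are covered by $G$. Translates of the window are, up to a tiny error, combinations of polylogarithmically many fixed sinusoids. Hence modulated copies of $G$ cover every circular shift (Lemma 5.1).

**Step 2 (Averaging):** We average the ridge estimator of this enlarged model over circular shifts. The result is a convolution with the same trace. Its transfer function selects, fractionally, at most $K$ coefficients over all windows. This gives $E_K\le\mathcal B$ (Lemma 5.2).

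**Step 3 (Estimation):** Along a random arithmetic progression, distinct frequencies rarely collide. A few short Fourier transforms therefore estimate all coefficients in $\ell^\infty$ (Lemma 5.3).

**Step 4 (Iteration):** Thresholding turns the $\ell^\infty$ bound into a contraction for $E(z)$, whose fixed point is close to $E_K$.

## 5 Proof

In Sections 5.1 and 5.2, fix $G$ and an $(\alpha,\beta)$-covered $f$. Write $\tau_bh=h(\cdot+b)$ for translation on $\mathbb T^d$.

### 5.1 Windowing

Define
$$\beta_j^2=\int_{[-1,1]^d}\int_\Omega|r_a(t)|^2\,\mathbb 1\{t+a\in B_j^*\}\,dt\,da.$$
The boxes $B_j^*$ have bounded overlap, so
$$\sum_j\beta_j^2\le C\beta^2.\tag{5}$$

**Lemma 5.1.** *Fix $j$. For each $x\in[0,\frac12]^d$ there is a Hilbert–Schmidt operator $G_x$ into $L^2(\mathbb T^d)$ with $s(G_x)\le CL^{3d}s(G)$, such that for every $b\in[0,1]^d$,*
$$\tau_bT_jf=G_xv_{x,b}+\zeta_{x,b},\qquad\|v_{x,b}\|^2\le\alpha^2/J.$$
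*For independent uniform $x$ and $b$,*
$$(\mathbb E\|\zeta_{x,b}\|^2)^{1/2}\le\rho_j:=C\beta_j+C2^{-L}\|f\|.$$

*Proof.* Put $\phi=|B_j|^{1/2}f\circ\chi_j$, and $b_n=b-n$ for $n\in\{0,1\}^d$. The window $W_j$ vanishes outside the open unit cube. Hence, for $u\in[0,1]^d$,
$$\tau_bT_jf(u)=\sum_nW_j(u+b_n)\,\phi(u+b_n).\tag{6}$$
All the arguments lie in $[-1,2]^d$. Since $B_j^*\subset\Omega$, the $L^2$ norm of $\phi$ on that cube is at most $\|f\|$. Replacing $W_j$ by $\widetilde W_j$ therefore changes (6) by at most $C2^{-L}\|f\|$ in norm.

Define $(U_xg)(u)=|B_j|^{1/2}g(x+D_ju)$. This is a contraction from $L^2(\Omega)$ to $L^2([0,1]^d)$, because $x+D_j[0,1]^d\subset\Omega$. With $a_n=\chi_j(b_n)-x\in[-1,1]^d$, we have
$$\phi(\cdot+b_n)=U_x[f(\cdot+a_n)]=U_xGv_{a_n}+U_xr_{a_n}.$$

**The covered part.** Let $M_k$ be multiplication by $e(k\cdot u/3)$ on $[0,1]^d$. Then
$$\sum_n\widetilde W_j(\cdot+b_n)\,U_xGv_{a_n}=\sum_kM_kU_xG\Big[\omega_k\sum_ne(k\cdot b_n/3)\,v_{a_n}\Big].\tag{7}$$
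Define $G_x\big((v_k)_k\big)=2^d\sqrt J\sum_kM_kU_xGv_k$. This operator does not depend on $b$. Lemma 2.3 gives $s(G_x)\le CL^{2d}\cdot4^dJ\,s(G)$.

The bracket in (7) has norm at most $2^d|\omega_k|\alpha$. So (7) equals $G_xv_{x,b}$ for a vector with $\|v_{x,b}\|^2\le\sum_k|\omega_k|^2\alpha^2/J\le\alpha^2/J$.

**The remainder.** What is left has norm at most $C\sum_n\|U_xr_{a_n}\|$. If $t=x+D_ju$ with $u\in[0,1]^d$, then $t+a_n=\chi_j(u+b_n)\in B_j^*$. Thus
$$\|U_xr_{a_n}\|^2\le\int_\Omega|r_{a_n}(t)|^2\,\mathbb 1\{t+a_n\in B_j^*\}\,dt.$$
For fixed $b$ and uniform $x$, the point $a_n$ has density at most $2^d$ on $[-1,1]^d$. So the mean of the right side is at most $2^d\beta_j^2$. Minkowski's inequality completes the proof. ∎

### 5.2 Averaging

**Lemma 5.2.** *If $K$ is an integer with $K\ge C_1L^{4d}s(G)$, then $E_K\le\mathcal B$.*

*Proof.* Fix $j$, and let $P_x=G_xG_x^*(I+G_xG_x^*)^{-1}$ be the ridge estimator of the model in Lemma 5.1. The average $\mathbb E_{x,b}[\tau_{-b}P_x\tau_b]$ is a time-invariant filter, with transfer function
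$$p_{j,q}=\mathbb E_x\langle e_q,P_xe_q\rangle\in[0,1],\qquad\sum_qp_{j,q}=\mathbb E_x\,s(G_x)\le CL^{3d}s(G).$$
Indeed, averaging over $b$ removes the off-diagonal terms in the Fourier basis. So every $h\in L^2(\mathbb T^d)$ satisfies
$$\sum_q(1-p_{j,q})|\hat h(q)|^2=\mathbb E_{x,b}\big\langle\tau_bh,(I+G_xG_x^*)^{-1}\tau_bh\big\rangle.\tag{8}$$

Put $g=y-f$ and $g_j=\sum_{\|q\|_\infty\le2^L}c_{j,q}(g)e_q$. Apply (8) to $h=g_j+T_jf$, for which $\hat h(q)=c_{j,q}(y)$ whenever $(j,q)\in\mathcal I$. By Lemma 2.3(1), with the vector $v_{x,b}$,
$$\sum_{\|q\|_\infty\le2^L}(1-p_{j,q})|c_{j,q}(y)|^2\le\mathbb E\|\tau_bg_j+\zeta_{x,b}\|^2+\frac{\alpha^2}J\le(\|g_j\|+\rho_j)^2+\frac{\alpha^2}J.\tag{9}$$

Over all windows, the weights $p_i\in[0,1]$ sum to at most $CJL^{3d}s(G)$, which is at most $K$ for large $C_1$. Hence $\sum_{i\in\mathcal I}p_i|c_i(y)|^2$ is at most the sum of the $K$ largest values of $|c_i(y)|^2$. Summing (9),
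$$E_K\le N(y)^2+\sum_{i\in\mathcal I}(1-p_i)|c_i(y)|^2\le(N(g)+N(f))^2+\sum_j(\|g_j\|+\rho_j)^2+\alpha^2.$$
We have $N(g)^2+\sum_j\|g_j\|^2=\|g\|^2$. The triangle inequality in $\mathbb R^{J+1}$ and (5) now give
$$E_K\le\big(\|g\|+N(f)+C\beta+C\sqrt J\,2^{-L}\|f\|\big)^2+\alpha^2.$$
By Lemma 2.5 and the choice of $L$, the right side is at most $\mathcal B$. ∎

### 5.3 Estimation

**Lemma 5.3.** *Let $h\in L^2(\mathbb T^d)$ be accessible through queries with independent mean-zero noise of second moment at most $\sigma^2$. There is a procedure that nonadaptively queries $O(L^3)$ arithmetic progressions of length $m$, runs in time $O(mL^3\ln(2m))$, and returns a vector $\Delta$ with $O(mL)$ nonzero entries. With probability at least $1-2^{-L}$,*
$$\max_{\|q\|_\infty\le2^L}|\Delta_q-\hat h(q)|^2\le C_3\frac{\|h\|^2+\sigma^2}m.$$

*Proof.* Put $\nu=(\|h\|^2+\sigma^2)/m$, and let $\ell=\lceil CL\rceil$ with $C$ large. For $a,b\in\mathbb T^d$, let $h_t$ be the answer at $a+tb$. One FFT computes
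$$Z_l(a,b)=\frac1m\sum_{t=0}^{m-1}h_t\,e(-lt/m),\qquad l\in\mathbb Z/m\mathbb Z.$$
Let $\gamma(x)=\frac1m\sum_{t=0}^{m-1}e(tx)$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. Then $|\gamma(x)|\le\min\{1,1/(2m|x|_{\mathbb T})\}$. Also $|\gamma(x)|\ge2/\pi$ when $|x|_{\mathbb T}\le1/(2m)$.

**Isolating a frequency.** Fix $q$. Let $l=l(q,b)$ be an integer nearest to $m\,q\cdot b$, and put $\gamma_q=\gamma(q\cdot b-l/m)$, so that $|\gamma_q|\ge2/\pi$. For uniform $a$, Parseval's identity gives
$$V(b):=\mathbb E\big[|Z_l(a,b)-\hat h(q)\gamma_qe(q\cdot a)|^2\mid b\big]\le\sum_{q'\ne q}|\hat h(q')|^2\,|\gamma(q'\cdot b-l/m)|^2+\frac{\sigma^2}m.$$
For uniform $b$, the number $x=(q'-q)\cdot b$ is uniform modulo one. Moreover $|\gamma(q'\cdot b-l/m)|\le\min\{1,1/(m|x|_{\mathbb T})\}$, whose square has mean at most $4/m$. Hence
$$\mathbb E\,V(b)\le4\nu.\tag{10}$$

**Locating the large coefficients.** Draw $b$ uniformly. For each coordinate $i$ and each $k=1,\dots,L+2$, draw $\ell$ uniform points $a$. Let $a'$ be $a$ with $2^{-k}$ added to its $i$th coordinate, and compute $Z_l(a',b)\overline{Z_l(a,b)}$ for all $l$.

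For each $l$, decode one frequency bit by bit. Given $q_i$ modulo $2^{k-1}$, the two possible values of $e(q_i/2^k)$ are antipodal. Each product votes for the value nearer in argument, and we take the majority. The final residues determine at most one $q$ with $\|q\|_\infty\le2^L$, which we add to a list. Repeat all of this for $\ell$ independent choices of $b$.

Suppose $\|q\|_\infty\le2^L$ and $|\hat h(q)|^2>2\cdot10^4\nu$. By (10), some chosen $b$ has $V(b)\le8\nu$, except with probability $2^{-\ell}$. Fix that $b$ and take $l=l(q,b)$. By Chebyshev's inequality, $Z_l(a,b)$ is within $|\hat h(q)\gamma_q|/10$ of $\hat h(q)\gamma_qe(q\cdot a)$ with probability at least $9/10$. The same holds at $a'$.

When both events occur, the argument of the product is within $2\arcsin(1/10)<\pi/2$ of $2\pi q_i/2^k$. By Hoeffding's inequality, $q$ is listed except with probability $2^{-\ell}+d(L+2)e^{-\ell/8}$.

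**Estimating their values.** Draw $\ell$ fresh uniform pairs $(a,b)$. For a listed $q$, each pair gives the estimate $Z_{l(q,b)}(a,b)\,e(-q\cdot a)/\gamma_q$. By (10) its mean squared error is at most $10\nu$. Let $\Delta_q$ be the median of these estimates, taken separately in the real and imaginary parts. Then $|\Delta_q-\hat h(q)|^2\le80\nu$, except with probability $2e^{-\ell/8}$.

Set $\Delta_q=0$ for unlisted $q$. A union bound over the $(2^{L+1}+1)^d$ frequencies proves the claim with $C_3=2\cdot10^4$. The procedure uses $O(\ell^2L)$ progressions and lists at most $\ell m$ frequencies. ∎

### 5.4 Iteration

**Lemma 5.4.** *Suppose $\|z'-c(y)\|_\infty\le\eta$, and let $z$ keep the $2K$ largest entries of $z'$. Then $E(z)\le E_K+10K\eta^2$.*

*Proof.* The claim is immediate if $|\mathcal I|\le2K$. Otherwise write $c=c(y)$. Let $S$ index the $K$ largest entries of $c$, and let $S'$ index the entries kept. Then
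$$E(z)\le E_K+2K\eta^2+\|c_{S\setminus S'}\|^2-\|c_{S'\setminus S}\|^2.$$
Put $n=|S\setminus S'|\le K$. We may assume $n>0$, and let $a=\max_{S\setminus S'}|c_i|$. The set $S'\setminus S$ has $n+K\ge2n$ elements, each with $|c_i|\ge a-2\eta$. So the last two terms contribute at most $n\,[a^2-2(a-2\eta)_+^2]\le8K\eta^2$. ∎

*Proof of Theorem 3.1.* One query to $y$ simulates one query to $h_j$, with the noise multiplied by a factor of at most one. There are $LJ$ calls to Lemma 5.3, each with fresh randomness. All succeed with probability at least $1-LJ2^{-L}\ge1-\delta$. This event does not depend on $G$ or $f$.

By Lemma 2.5, $\|h_j\|^2\le E(z)$. So in each round
$$\|z+\Delta-c(y)\|_\infty^2\le C_3(E(z)+\sigma^2)/m.$$
Take $C_2=40C_3$. By Lemma 5.4, the next iterate $z^+$ satisfies
$$E(z^+)\le E_K+\frac\varepsilon4\big(E(z)+\sigma^2\big).$$
Since $E(0)=\|y\|^2$, after $L$ rounds we have
$$\|y-\tilde y\|^2\le E(z)\le\Big(1+\frac\varepsilon2\Big)E_K+\varepsilon\sigma^2+4^{-L}\|y\|^2.$$
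Lemma 5.2 gives $E_K\le\mathcal B$. Also $\|y\|\le\|y-f\|+\|f\|_{\rm Lip}\le\sqrt{\mathcal B}/\delta$, and $4^{-L}\le\varepsilon\delta^2/2$. This proves the error bound.

The number of queries is $O(LJ\cdot mL^3)=O(L^{5d+4}s/\varepsilon)$, and their locations do not depend on $z$.

For the running time, it remains to evaluate $\sum_qz_{j,q}e_q$ along a progression. Its $m$ values are the first $m$ Taylor coefficients, in $X$, of
$$\sum_q\frac{z_{j,q}\,e(q\cdot a)}{1-e(q\cdot b)X}.$$
This sum has at most $2K\le m$ terms. Adding them in a binary tree and performing one power series division takes $O(m\ln^2m)$ operations. Each window value takes $\operatorname{poly}(L)$ operations, since $\theta$ is an explicit spline. ∎

### 5.5 Random design

*Proof of Theorem 3.4.* We replace Steps 3 and 4 by coordinatewise thresholding, as in [DJ94]. Let $i=(j,q)\in\mathcal I$.

If $|B_j|<L/n$, put $z_i'=0$. In this case $|c_i(y)|\le|B_j|^{1/2}\le\sqrt{L/n}$.

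Otherwise let $z_i'$ be the sample mean of $Y\overline{\psi_i(X)}$. This variable has mean $c_i(y)$, second moment at most one, and modulus at most $\sqrt{n/L}$. Since $|\mathcal I|\le2^{CL}$, Bernstein's inequality and a union bound give
$$\|z'-c(y)\|_\infty\le\eta:=C\sqrt{L/n}$$
with probability at least $1-\delta$.

Put $z_i=z_i'\,\mathbb 1\{|z_i'|>2\eta\}$ and $\tilde y=\sum_iz_i\psi_i$. A kept entry has error at most $\eta\le|c_i(y)|$, and a discarded entry has $|c_i(y)|\le3\eta$. Thus $|z_i-c_i(y)|^2\le\min\{|c_i(y)|^2,9\eta^2\}$, which gives $E(z)\le E_K+9K\eta^2$ for every $K$. Now apply Lemmas 2.5 and 5.2 with $K=\lceil C_1L^{4d}s(G)\rceil$. The running time is $n|\mathcal I|\operatorname{poly}(L)$. ∎

## 6 Conclusion and further directions

On a cube of fixed dimension, competing with all stationary kernels costs only a polylogarithmic factor more than using a known one. We have not optimized this factor, whose exponent grows linearly with $d$. Its correct order is open, even for $d=1$.

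Our predictor is improper: it returns a function and no spectral measure. Uncertainty quantification would call for a stationary kernel as well. It would be useful to compute one, with comparable ridge objective and statistical dimension, in nearly linear time.

The proof uses the shape of the cube to cover it with few windows, and it uses the uniform measure to make sinusoids orthogonal. Curved domains and unknown input densities need further arguments. Finally, Theorem 3.4 takes time polynomial in the bandwidth. We do not know whether polylogarithmic dependence is possible when the inputs cannot be chosen.

## A Notation

| Notation | Definition |
|---|---|
| $R_\mu(y)$, $s_\mu$ | Ridge objective and statistical dimension, (1) |
| $s(G)$ | $\operatorname{Tr}[GG^*(I+GG^*)^{-1}]$ |
| $\alpha,\beta$ | Bounds on coefficients and remainder, Definition 2.2 |
| $\mathcal B$ | Benchmark, (3) |
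| $L$, $J$ | $\lceil C_0\ln(2/(\varepsilon\delta))\rceil$ and $(8L+1)^d$ |
| $w_j$, $B_j$, $B_j^*$ | Window, its support, and the tripled support |
| $T_jy$ | Windowed function, rescaled to the torus |
| $c(y)$, $\psi_i$ | Windowed Fourier coefficients and their test functions |
| $N(y)^2$ | Energy of $y$ not captured by $c(y)$ |
| $E(z)$, $E_K$ | Error bound for $z$, and its minimum over $K$-sparse vectors |
| $p_{j,q}$ | Transfer function of the averaged ridge estimator |

## B Fewer queries do not suffice

We show that Problem 2.1 requires $\Omega(s/\varepsilon)$ queries, even for an adaptive algorithm that is told the kernel. Take $s$ an integer, $F=s$, $\delta=1/3$, and standard complex Gaussian noise, so that $\sigma=1$. Let $\mu$ be uniform on the points $(k,0,\dots,0)$, $1\le k\le s$. Then $G_\mu$ has rank $s$, so $\mu\in\mathcal M$ for every $\lambda$.

Suppose the algorithm makes at most $n\ge1$ queries. Let $y(t)=\sum_kv_ke(kt_1)$, where the $v_k$ are independent complex Gaussians of variance $1/n$. Then $R_\mu(y)\le\lambda s\sum_k|v_k|^2$. By Markov's inequality, this is at most $4\lambda s^2/n$ with probability at least $3/4$.

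Given the queries and answers, $v$ is Gaussian. Its precision matrix is $nI$ plus at most $n$ rank-one matrices of trace $s$, so its trace is at most $2ns$. At least $s/2$ of its eigenvalues are therefore at most $4n$. By Anderson's inequality, there is an absolute constant $\kappa\in(0,1)$ such that $\|y-\tilde y\|^2\ge\kappa s/n$ with probability at least $3/4$.

Take $\lambda=\kappa/(16s)$. With positive probability both events hold together with (2). Then $\kappa s/n\le\kappa s/(2n)+\varepsilon$, so $n\ge\kappa s/(2\varepsilon)$.
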